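\documentclass[conference,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newcommand\e{\varepsilon}
\newcommand\E{\mathcal{E}}
\newcommand\B{\mathcal{B}}
\newcommand\Av{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proofsketch}{\par\noindent\textit{Sketch of proof.}\ }{\par\smallskip}

\begin{document}

\title{The Dimension-Free No-Cloning Threshold of\\ Entanglement-Assisted Quantum Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entanglement-assisted quantum differential privacy (EA-QDP), introduced by Li, Guan and Ying, protects data from an adversary who keeps a system entangled with the input. A noisy measurement already meets this requirement, but its result is classical and can be handed to any number of recipients. A quantum output is in general subject to no-cloning. We ask how much privacy is compatible with this property.

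We give the exact answer for pure EA-QDP when the dimension is finite but unrestricted. Every $\e$-EA-QDP mechanism can be broadcast to $k_\e=\lfloor\coth^2(\e/2)\rfloor$ recipients: from a single input, each recipient individually obtains exactly the output of the mechanism. For every $\e>0$ we construct an $\e$-EA-QDP mechanism that cannot serve $k_\e+1$ recipients. No-cloning therefore sets in precisely above $\e=\ln(3+2\sqrt2)\approx1.76$. Up to this value, no code over any number of uses transmits a qubit with worst-case fidelity above $5/6$, in the absence of shared entanglement and feedback. We also determine the exact region for recipients with unequal budgets. For $\e\sqrt k$ below a constant, we show that $k$ recipients can be served with a joint EA-QDP parameter of $O(\e\sqrt k)$, which is the optimal order.
\end{abstract}

\section{Introduction}

Quantum computers are expected to process sensitive data and to pass their results on as quantum states. Quantum differential privacy (QDP)~\cite{zhou} and its local version (QLDP)~\cite{hirche} limit what such a state reveals. Li, Guan and Ying~\cite{lgy} showed that these guarantees can fail when the adversary retains a system entangled with the input. They proposed EA-QDP as a remedy and characterized it by a semidefinite program.

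Their defense involves a choice. A mechanism that measures its input gains nothing for the entangled adversary, but leaves nothing for later quantum processing either. They therefore recommend the depolarizing channel, which they prove to have the best single-use fidelity for a given EA-QDP parameter.

Single-use fidelity, however, does not tell us whether a mechanism conveys quantum information. A very noisy channel may become perfect after error correction, and a measurement can have nontrivial fidelity. A more basic test comes from the no-cloning theorem. If one input suffices to give the output of a mechanism to two recipients, then neither can recover an unknown qubit, whatever code is used. This leads to three questions. \emph{Does EA-QDP force a mechanism to be shareable in this way, regardless of its dimension? If so, at what privacy parameter can a mechanism first escape? And what can the recipients learn if they collude?}

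The answer to the first question is yes. We show that every $\e$-EA-QDP mechanism can serve
\begin{equation}
 k_\e:=\left\lfloor\coth^2\frac\e2\right\rfloor=\left\lfloor\Big(\frac{e^\e+1}{e^\e-1}\Big)^2\right\rfloor
\end{equation}
recipients. At $\e=0.3$, for example, this is $45$ recipients for a mechanism on any number of qubits.

For the second question, we show that $k_\e$ is optimal for every $\e>0$. Two recipients can always be served if and only if $e^\e\le3+2\sqrt2\approx5.83$, whereas the depolarizing channel in dimension $d$ can serve two up to $e^\e=(d+1)^2\ge9$. Our example rests on a bipartite observable whose copies, attached to one reference system and different recipients, almost anticommute. Fermionic systems have this property exactly. We show that ordinary qubits can approximate it in operator norm.

For the third question, we show that suitably correlated noise makes the joint privacy loss grow like $\sqrt k$ in the high-privacy regime, with no additive failure probability. Our contributions are the following.
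\begin{enumerate}
\item \textbf{Exact threshold.} We prove that $k_\e$ is the largest number of recipients that $\e$-EA-QDP guarantees in all finite dimensions (Theorems~\ref{thm:broadcast} and~\ref{thm:optimal}). Over many uses, the worst-case error of serving $k>k_\e$ recipients tends to exactly $1-k_\e/k$.
\item \textbf{Unequal budgets and collusion.} Mechanisms with parameters $\e_1,\dots,\e_k$ can always share one input if and only if $\sum_j\tanh^2(\e_j/2)\le1$ (Theorem~\ref{thm:region}). When $\sum_j\e_j^2$ is small, the best worst-case joint parameter is $\Theta((\sum_j\e_j^2)^{1/2})$ (Theorem~\ref{thm:collusion}).
\item \textbf{Utility under error correction.} We bound the fidelity of every code without shared entanglement or feedback, independently of its length (Corollary~\ref{cor:coding}).
\end{enumerate}
Our threshold is sharp for broadcasting. We do not claim that the quantum capacity becomes positive just above it.

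Sec.~\ref{sec:prelim} collects background and Sec.~\ref{sec:model} defines broadcasting. Sec.~\ref{sec:example} explains the ideas for two recipients, and Sec.~\ref{sec:main} states the results. Sec.~\ref{sec:related} covers related work and Sec.~\ref{sec:conclusion} concludes. Full proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quantum Channels}

\emph{Notation.} All systems are finite-dimensional. We write $\|\cdot\|$ for the operator norm, $\tr$ for the trace normalized by $\tr I=1$, and $\{X,Y\}=XY+YX$. Identity tensor factors are often omitted. For even $L$, there are $L$ pairwise anticommuting Hermitian unitaries on $L/2$ qubits.

\emph{Choi matrices.} A mechanism is a channel $\E$ from a system $S$ to a system $B$. Its Choi matrix is $J_\E=\sum_{a,b}|a\rangle\langle b|_R\otimes\E(|a\rangle\langle b|)$, where $R$ is a copy of $S$. An operator $J$ is the Choi matrix of a channel if and only if $J\ge0$ and $\Tr_BJ=I_R$. The \emph{Choi state} $J_\E/\dim S$ is the output on a maximally entangled input.

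\subsection{Entanglement-Assisted Privacy}

\begin{definition}[EA-QDP~\cite{lgy}]
A mechanism $\E$ is $\e$-EA-QDP if
$(\mathcal I\otimes\E)(\rho)\le e^\e(\mathcal I\otimes\E)(\rho')$
for every reference system and all joint input states $\rho,\rho'$ that have the same marginal on it. The least such $\e$ is denoted by $\e^*_{\rm EA}(\E)$. Allowing only a trivial reference system gives $\e$-QLDP.
\end{definition}

We use the following characterization~\cite[Theorem~3]{lgy}: $\E$ is $\e$-EA-QDP if and only if some $\omega\ge0$ on $B$ satisfies
\begin{equation}\label{eq:sandwich}
 J_\E\le I_R\otimes\omega\le e^\e J_\E .
\end{equation}
It is stated there for equal input and output systems. The general case follows by applying it to the channel $X\mapsto|0\rangle\langle0|_S\otimes\E(\Tr_BX)$ on $S\otimes B$. Throughout, $\e>0$ and
\[
 t:=\tanh(\e/2),\qquad\text{so that}\qquad e^\e=\frac{1+t}{1-t},\qquad k_\e=\lfloor t^{-2}\rfloor .
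\]

\section{Broadcast Model}\label{sec:model}

\emph{The curator.} A curator holds one copy of an unknown input, possibly entangled with other systems. Recipient $j$ has been promised the output of a mechanism $\E_j$. All mechanisms are fixed in advance.

\begin{definition}[Broadcast]
A broadcast of $\E_1,\dots,\E_k$ is a channel $\B$ from $S$ to $B_1\cdots B_k$ whose $j$th marginal channel $\B_j$ equals $\E_j$ for every $j$. A mechanism $\E$ is $k$-broadcastable if a broadcast exists with $\E_1=\dots=\E_k=\E$. Its broadcast error is
\[
 \err_k(\E):=\min_{\B}\max_{j\le k}\tfrac12\|\B_j-\E\|_\diamond ,
\]
where $\B$ ranges over all channels from $S$ to $B_1\cdots B_k$ and $\|\cdot\|_\diamond$ is the diamond norm.
\end{definition}

\emph{The recipients.} No single recipient can distinguish a broadcast from the promised mechanism, even with access to the reference system. The outputs of different recipients may be correlated in any way.

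Similarly, a state $\rho_{RB}$ is \emph{$k$-extendible} if some state on $RB_1\cdots B_k$ has marginal $\rho$ on every $RB_j$. A mechanism is $k$-broadcastable exactly when its Choi state is $k$-extendible. For $k=2$, such channels are also called antidegradable~\cite{myhr}.

\section{Motivating Example: Two Recipients}\label{sec:example}

\emph{A first attempt.} Taking traces in~\eqref{eq:sandwich} gives $\Tr\omega\ge1$. Hence $\E$ can be implemented by outputting the fixed state $\omega/\Tr\omega$ with probability $e^{-\e}$ and applying another channel otherwise. If $k(1-e^{-\e})\le1$, the curator can arrange that at most one recipient needs the input. This \emph{mixing} strategy serves two recipients for $\e\le\ln2$, and about $1/\e$ recipients for small $\e$.

\emph{Completing the square.} Suppose that $J_\E\propto I+th$ with $h^2=I$ and $\Tr_Bh=0$. Randomized response is the case $h=Z\otimes Z$. Write $h_j$ for $h$ acting on $RB_j$. The operator $I+th_1+th_2$ has the desired marginals but need not be positive. We may add any multiple of $\{h_1,h_2\}$, since it vanishes when either recipient is traced out. At $t=1/\sqrt2$,
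\[
 I+th_1+th_2+\tfrac14\{h_1,h_2\}=\tfrac12(I+th_1+th_2)^2\ge0 .
\]
This gives a broadcast at $e^\e=3+2\sqrt2$.

\emph{What would stop a better broadcast.} If $h_1$ and $h_2$ anticommuted, we would have $\|h_1+h_2\|=\sqrt2$. In a broadcast each has expectation $t$, so $t\le1/\sqrt2$ would follow. But they cannot anticommute. For a unit vector $v$ on $B$, the Hermitian operator $h_v:=\langle v|h|v\rangle$ on $R$ satisfies
\begin{equation}\label{eq:product}
 \langle v,v|\{h_1,h_2\}|v,v\rangle=2h_v^2 ,
\end{equation}
so exact anticommutation forces $h=0$. Our construction will achieve it approximately.

\section{The No-Cloning Threshold of EA-QDP}\label{sec:main}

We first extend the square to all mechanisms and any number of recipients.

\begin{theorem}[Privacy implies broadcasting]\label{thm:broadcast}
Every $\e$-EA-QDP mechanism $\E$ is $k_\e$-broadcastable. So is $\E^{\otimes n}$ for every $n$, and $\err_k(\E^{\otimes n})\le1-k_\e/k$ for all $k\ge k_\e$.
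\end{theorem}

\begin{proofsketch}
Conjugating~\eqref{eq:sandwich} by $\omega^{-1/2}$ turns $J_\E$ into a multiple of $I+th$ with $\|h\|\le1$. We subtract the mean of $h$ and form a square as above. Two further positive terms compensate for the mean and for $h^2\ne I$.
\end{proofsketch}

\subsection{A Mechanism that Attains the Threshold}

The next lemma supplies the observable that was missing in Sec.~\ref{sec:example}.

\begin{lemma}[Almost anticommuting copies]\label{lem:anti}
Let $N\ge2$ be a power of two, let $\delta=\pi^2/(4N)$, and let $R$ and $B$ each consist of $N^3/2$ qubits. There is an explicit Hermitian operator $h$ on $RB$ such that
\[
 \|h\|\le1,\qquad \Tr_Bh=0,\qquad\Tr_Rh=0,\qquad \tr h^2\ge1-\delta,\qquad \|\{h_1,h_2\}\|\le2\delta ,
\]
where $h_j$ denotes $h$ acting on $RB_j$.
\end{lemma}

\begin{proofsketch}
We couple anticommuting operators on $R$ to the Pauli strings of $N$ separate blocks of $B$. The anticommutator of two copies reduces to a small multiple of a sum of swaps. Most pairs of strings lie in different blocks and commute, so the square of one copy is close to $I$ on average. Applying a sine bounds the norm and preserves both properties.
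\end{proofsketch}

\begin{theorem}[Optimality]\label{thm:optimal}
For all $\e,\xi>0$ there is a unital $\e$-EA-QDP mechanism $\E$, with equal input and output dimensions, such that:
\begin{enumerate}
\item $\E$ is not $(k_\e+1)$-broadcastable;
\item $\lim_{n\to\infty}\err_k(\E^{\otimes n})=1-k_\e/k$ for every $k>k_\e$;
\item $\E$ is $\xi$-QLDP.
\end{enumerate}
\end{theorem}

By part 2, over many uses the curator can asymptotically do no better than to serve $k_\e$ randomly chosen recipients. Part 3, applied with $e^\e>3+2\sqrt2$, shows that QLDP has no dimension-free threshold: no positive QLDP parameter guarantees even two recipients.

\begin{corollary}[Exact threshold]\label{cor:threshold}
Let $k\ge2$. All $\e$-EA-QDP mechanisms, in all finite dimensions, are $k$-broadcastable if and only if
\begin{equation}\label{eq:threshold}
 e^\e\le\frac{\sqrt k+1}{\sqrt k-1}.
\end{equation}
Likewise, all full-rank bipartite states with eigenvalue ratio $\lambda_{\max}/\lambda_{\min}\le e^\e$, in all finite dimensions, are $k$-extendible if and only if~\eqref{eq:threshold} holds.
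\end{corollary}

\emph{Comparison with the depolarizing channel.} The channel $\rho\mapsto p\rho+(1-p)I/d$, with $0\le p<1$, is $k$-broadcastable if and only if $p\le(k+d)/(k(d+1))$~\cite{keyl}. Its optimal parameter satisfies $e^\e=1+d^2p/(1-p)$~\cite{lgy}. It is therefore $k$-broadcastable exactly up to $e^\e=(d+1)(k+d-1)/(k-1)$, which exceeds $3$ for all $k$ and $d\ge2$. In contrast, \eqref{eq:threshold} corresponds to $\e\approx2/\sqrt k$ for large $k$. Table~\ref{tab:values} gives some values.

\begin{table}[h]
\centering
\caption{Largest EA-QDP Parameter for Serving $k$ Recipients}\label{tab:values}
\begin{tabular}{@{}lcccc@{}}
\toprule
 & $k=2$ & $k=4$ & $k=9$ & $k=100$\\
\midrule
All mechanisms, guaranteed by mixing & 0.693 & 0.288 & 0.118 & 0.010\\
All mechanisms, exact (Corollary~\ref{cor:threshold}) & 1.763 & 1.099 & 0.693 & 0.201\\
Qubit depolarizing channel & 2.197 & 1.609 & 1.322 & 1.119\\
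\bottomrule
\end{tabular}
\end{table}

\subsection{Unequal Budgets and Colluding Recipients}

Recipients may request different mechanisms with different budgets. In this subsection $k\ge2$, $\e_1,\dots,\e_k>0$ and $t_j=\tanh(\e_j/2)$. We call a tuple $(\E_1,\dots,\E_k)$ \emph{admissible} if the mechanisms have a common input system, of any finite dimension, and $\E_j$ is $\e_j$-EA-QDP.

\begin{theorem}[Broadcast region]\label{thm:region}
Every admissible tuple has a broadcast if and only if $\sum_jt_j^2\le1$.
\end{theorem}

The ``only if'' part is the known incompatibility of noisy anticommuting observables~\cite{bluhm}. The new part is that arbitrary private channels are no harder to combine than these binary measurements.

A broadcast defined by a square may have a singular Choi matrix, so it need not be private as a whole. With some slack in the budgets, this can be repaired.

\begin{theorem}[Privacy under collusion]\label{thm:collusion}
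Let $r=\big(\sum_j(e^{\e_j}-1)^2\big)^{1/2}$. If $r<3/10$, then every admissible tuple has a broadcast $\B$ with
\[
 \tanh\big(\e^*_{\rm EA}(\B)/2\big)\le\tfrac{10}3\,r .
\]
Conversely, for some admissible tuple, every broadcast satisfies $\tanh(\e^*_{\rm EA}(\B)/2)\ge(\sum_jt_j^2)^{1/2}$.
\end{theorem}

The guarantee is pure EA-QDP against all recipients together. It depends on correlating their noise, and does not apply to mechanisms that are run independently.

\subsection{Utility under Error Correction}

The fidelity utility of a channel $\mathcal L$ is $F(\mathcal L)=\min_\psi\langle\psi|\mathcal L(|\psi\rangle\langle\psi|)|\psi\rangle$. For a code over $n$ uses of $\E$, the bound of~\cite[Theorem~6]{lgy} applies with parameter $n\e$ and tends to $1$ as $n$ grows. Theorem~\ref{thm:broadcast} gives a bound that does not depend on $n$.

\begin{corollary}[Utility of any code]\label{cor:coding}
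Let $\E$ be $\e$-EA-QDP. Let $\mathcal L$ be a channel on $\mathbb C^M$ consisting of an encoder, any number of parallel uses of $\E$, and a decoder. The encoder may also send an arbitrary classical message, but there is no shared entanglement or feedback. Then
\[
 F(\mathcal L)\le\frac2{M+1}+\frac{M-1}{(M+1)\,k_\e}.
\]
In particular, if $\e\le\ln(3+2\sqrt2)$, then $F(\mathcal L)\le5/6$ for all $M\ge2$, and $\E$ has zero quantum capacity.
\end{corollary}

The term $2/(M+1)$ is the fidelity attainable with the classical message alone. The private quantum outputs add only $O(\e^2)$ to it, however many of them there are.

\section{Related Work}\label{sec:related}

\emph{Privacy and quantum resources.} The semidefinite program~\eqref{eq:sandwich} of~\cite{lgy} also computes the projective mutual information of Ji, Regula and Wilde~\cite{ji}. Optimal single-use utility was studied for QLDP in~\cite{guan,nuradha} and for EA-QDP in~\cite{lgy}. The closest result in spirit is due to Bhalerao, Nuradha and Leditzky~\cite{bhalerao}: an $\e$-QLDP channel with input dimension $d$ breaks entanglement, and hence serves any number of recipients, if $\e\le\ln\frac d{d-1}$. That range vanishes as $d$ grows. Our threshold holds in every dimension, and Theorem~\ref{thm:optimal} shows that QLDP alone cannot provide one.

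\emph{Compatibility of measurements and channels.} Bluhm and Nechita~\cite{bluhm}, building on Passer, Shalit and Solel~\cite{passer}, established the region $\sum_jt_j^2\le1$ for binary measurements mixed with a fair coin. Designolle~\cite{designolle} constructs universal joint measurements from sums of squares, and our broadcasts carry this idea over to channels. For two recipients, the positive half of our result can also be obtained from the Jordan product of channels~\cite{girard} and Strang's eigenvalue bounds~\cite{strang}. Measurement examples cannot prove Theorem~\ref{thm:optimal}, because a single measurement serves any number of recipients.

\emph{Extendibility.} Extendibility has been studied through spectra~\cite{myhr}, for random states~\cite{lancien}, and for Werner and isotropic states~\cite{johnson}. Optimizing the Werner criterion of~\cite{johnson} over the dimension gives non-broadcastable mechanisms above $\e=\ln9$ for $k=2$, and above about $4/\sqrt k$ for large $k$. Lemma~\ref{lem:anti} lowers these to the optimal values. Deriving monogamy from anticommutation is a known technique~\cite{kurzynski}. It governs fermionic extendibility~\cite{krumnow,negari}, where the recipients' operators anticommute by their statistics; our recipients are ordinary tensor factors. The step from extendibility to coding bounds is standard~\cite{bennett,kaur}.

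\emph{Square-root composition.} Correlated noise gives a square-root gain in classical locally private mean estimation~\cite{duchi}. Theorem~\ref{thm:collusion} gives such a gain for arbitrary prescribed quantum mechanisms. Its proof adapts the truncation argument of Haagerup and Musat~\cite{haagerup} for the noncommutative Khintchine inequality.

\section{Conclusion}\label{sec:conclusion}

Over all finite dimensions, $\e$-EA-QDP guarantees a broadcast to exactly $\lfloor\coth^2(\e/2)\rfloor$ recipients. A mechanism that is to carry quantum information without shared entanglement or feedback must therefore spend more than $\ln(3+2\sqrt2)$ per use. The exact threshold in a fixed dimension, and the least parameter that permits positive quantum capacity, are left open.

\appendices
\section{Deferred Proofs}

\subsection{A Normal Form}\label{app:normal}

\emph{One mechanism.} Let $\E$ satisfy~\eqref{eq:sandwich}. Since $J_\E\le I\otimes\omega$, we may restrict $B$ to the support of $\omega$. Put $b=\Tr\omega$, $\sigma=\omega/b$ and $X=\sigma^{-1/2}J_\E\sigma^{-1/2}$. Then
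\[
 e^{-\e}bI\le X\le bI,\qquad \Tr_B(\sigma X)=I_R .
\]
These relations force $1\le b\le e^\e$, so $\|X-I\|\le e^\e-1$. The first relation also gives $X=c(I+th)$ with $c=b(1+e^{-\e})/2$ and a Hermitian $h$ with $\|h\|\le1$. By the second, $\Tr_B(\sigma h)=mI_R$ for a scalar $m\in[-1,1]$, and
\begin{equation}\label{eq:normal}
 X=\frac{I+th}{1+tm}.
\end{equation}

\emph{Several recipients.} Given states $\sigma_j$ on $B_j$, define $\Av_j(Y)=\Tr_{B_j}(\sigma_jY)\otimes I_{B_j}$ for operators $Y$ on $RB_1\cdots B_k$. These maps commute, and each is unital and completely positive. Moreover,
\begin{equation}\label{eq:module}
 \Av_j(AYA')=A\,\Av_j(Y)\,A'\quad\text{if $A$ and $A'$ act trivially on $B_j$.}
\end{equation}
Write $\Av=\prod_i\Av_i$ and $\Av_{-j}=\prod_{i\ne j}\Av_i$.

Let $(\sigma_j,X_j)$ be the normal form of $\E_j$, and put $\Sigma=\bigotimes_j\sigma_j$. To construct a broadcast, it suffices to find an operator $G$ with
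\begin{equation}\label{eq:goal}
 G\ge0,\qquad \Av_{-j}G=X_j\quad\text{for all }j.
\end{equation}
Indeed, $\Sigma^{1/2}G\Sigma^{1/2}$ is then positive and has marginal $J_{\E_j}$ on $RB_j$. In particular its marginal on $R$ is $I_R$, so it is the Choi matrix of a broadcast.

\subsection{Proof of Theorem~\ref{thm:broadcast}}

\emph{The square.} Let $k\ge2$ and $t=1/\sqrt k$. Let $h$ be any Hermitian operator on $RB$ with $\|h\|\le1$, and let all $\sigma_j$ equal a state $\sigma$. In this step, $m:=\Tr_B(\sigma h)$ may be any Hermitian operator on $R$. Put $x_j=h_j-m$ and
\[
 G_0:=\frac12\Big(I+tm+t\sum_jx_j\Big)^2+\frac{t^2}2\sum_j(I-h_j^2)+\frac{(k-1)t^2}2\,m^2\ \ge0 .
\]
Fix $j$. The operator inside the square equals $(I+th_j)+t\sum_{i\ne j}x_i$. Since $\Av_ix_i=0$, all cross terms vanish under $\Av_{-j}$ by~\eqref{eq:module}. Also $\Av_ix_i^2=\Av_ih_i^2-m^2$. Therefore
\begin{equation}\label{eq:square}
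 \Av_{-j}G_0=\frac12(I+th_j)^2+\frac{t^2}2(I-h_j^2)+\frac{(k-1)t^2}2I=I+th_j .
\end{equation}

\emph{The broadcast.} Let $k=k_\e$. The case $k=1$ is trivial. Otherwise $\tanh(\e/2)\le1/\sqrt k<1$, and we may increase $\e$ until equality holds. By~\eqref{eq:normal} and~\eqref{eq:square}, $G=G_0/(1+tm)$ satisfies~\eqref{eq:goal}.

The $n$th tensor power of this broadcast is a broadcast of $\E^{\otimes n}$. For $k>k_\e$, serve a uniformly random set of $k_\e$ recipients and give a fixed state to the others. Each marginal then equals $\E^{\otimes n}$ with probability $k_\e/k$, which proves the error bound. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:anti}}

\emph{Construction.} Let $C=(\mathbb C^N)^{\otimes N}$, viewed as $N$ blocks of $\log_2N$ qubits, and put $L=N^3$. Let $P_1,\dots,P_L$ list, block by block, the $N^2$ Hermitian Pauli strings supported on that block, including the identity. Let $\Gamma_1,\dots,\Gamma_L$ be pairwise anticommuting Hermitian unitaries on $R$. Define on $RC$
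\[
 H=\frac1{\sqrt L}\sum_{a=1}^L\Gamma_a\otimes P_a,\qquad g=\sin\frac{\pi H}2 .
\]
Since $N\log_2N+1\le N^3/2$, we can split $B$ into $C$, one further qubit, and a remainder. Set $h=g\otimes Z\otimes I$.

Clearly $\|h\|\le1$ and $\Tr_Bh=0$. As $L$ is even, the unitary $\Gamma_1\cdots\Gamma_L$ on $R$ anticommutes with every $\Gamma_a$. Conjugation by it sends $H$ to $-H$, hence $h$ to $-h$. It leaves $\Tr_Rh$ unchanged, so $\Tr_Rh=0$.

\emph{The anticommutator.} On two copies of one block, $\sum_PP\otimes P$ is $N$ times the swap. Writing $F_l$ for the swap of the $l$th blocks of $C_1$ and $C_2$, we get
\[
 \{H_1,H_2\}=\frac1L\sum_{a,b}\{\Gamma_a,\Gamma_b\}\otimes P_a\otimes P_b=\frac{2N}L\sum_{l=1}^NF_l ,
 \qquad\text{so}\qquad \|\{H_1,H_2\}\|\le\frac2N .
\]
For Hermitian $X$, any $Y$ and real $s$, differentiating $e^{iuX}Ye^{-i(s-u)X}$ in $u$ gives
\[
 e^{isX}Y-Ye^{-isX}=i\int_0^se^{iuX}\{X,Y\}e^{-i(s-u)X}\,du .
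\]
Subtracting the same identity for $-s$ and dividing by $2i$ shows that $\|\{\sin sX,Y\}\|\le|s|\,\|\{X,Y\}\|$. Applying this once to each argument yields
\[
 \|\{h_1,h_2\}\|=\|\{g_1,g_2\}\|\le\frac{\pi^2}4\cdot\frac2N=2\delta .
\]

\emph{The second moment.} We have
\[
 H^2-I=\frac1L\sum_{a<b}\Gamma_a\Gamma_b\otimes[P_a,P_b].
\]
The summands are orthogonal for the trace inner product, because the products $\Gamma_a\Gamma_b$ with $a<b$ are. The commutator vanishes unless $P_a$ and $P_b$ anticommute, in which case it is twice a unitary. Strings in different blocks commute. Each non-identity string anticommutes with half of the strings in its block, so a block contains at most $N^4/4$ unordered anticommuting pairs. Hence
\[
 \tr\big[(H^2-I)^2\big]\le\frac{4\cdot N\cdot N^4/4}{L^2}=\frac1N .
\]
For real $x$,
\[
 1-\sin^2\frac{\pi x}2=\sin^2\frac{\pi(|x|-1)}2\le\frac{\pi^2}4(|x|-1)^2\le\frac{\pi^2}4(x^2-1)^2 .
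\]
Thus $\tr h^2=\tr g^2\ge1-\delta$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:optimal}}

Let $\ell=k_\e+1$, so that $1/\ell<t^2$. Choose $N$ in Lemma~\ref{lem:anti} so large that
\[
 \theta:=\sqrt{1/\ell+\delta}<t(1-\delta)\qquad\text{and}\qquad\sqrt\delta\le\tanh(\xi/2).
\]
With $d=\dim R=\dim B$, define $\E$ by $J_\E=(I+th)/d$. This operator is positive and both its partial traces equal $I$, so $\E$ is a unital channel. It satisfies~\eqref{eq:sandwich} with $\omega=(1+t)I/d$. The expectation of $h$ in its Choi state is $\mu:=t\tr h^2>\theta$.

\emph{Part 1.} For any set $T$ of $\ell$ recipients, expanding the square gives $(\sum_{j\in T}h_j)^2\le(\ell+\ell(\ell-1)\delta)I$. Hence
\begin{equation}\label{eq:monogamy}
 \sum_{j\in T}h_j\le\ell\theta I .
\end{equation}
In the Choi state of a broadcast to $\ell$ recipients, the left side would have expectation $\ell\mu>\ell\theta$. This is impossible.

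\emph{Part 2.} The upper bound is in Theorem~\ref{thm:broadcast}. For the lower bound, fix $k\ge\ell$. For $n$ uses, let $\bar h_j=\frac1n\sum_{i=1}^nh_j^{(i)}$, where $h_j^{(i)}$ acts on the $i$th reference system and the $i$th output of recipient $j$. Different uses act on different systems, so $\|[\bar h_j,\bar h_{j'}]\|\le2/n$. By averaging, the $\bar h_j$ also satisfy~\eqref{eq:monogamy}.

Choose a continuous $\phi:[-1,1]\to[0,1]$ that vanishes on $[-1,\theta]$ and equals $1$ near $\mu$. We claim that
\begin{equation}\label{eq:tests}
 \limsup_{n\to\infty}\Big\|\sum_{j=1}^k\phi(\bar h_j)\Big\|\le k_\e .
\end{equation}
Consider the $C^*$-algebra of bounded sequences of operators on these spaces, modulo sequences whose norms tend to zero. The norm of a class is the limit superior of the norms, and the quotient map commutes with continuous functional calculus. The classes of $\bar h_1,\dots,\bar h_k$ commute. Each character of the unital commutative $C^*$-algebra they generate maps them to a point $z\in[-1,1]^k$ with $\sum_{j\in T}z_j\le\ell\theta$ whenever $|T|=\ell$. At most $\ell-1=k_\e$ coordinates of such a point exceed $\theta$, so $\sum_j\phi(z_j)\le k_\e$. The norm in a commutative $C^*$-algebra is the supremum over characters, which proves~\eqref{eq:tests}.

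Now take any channel $\B$ from the $n$ inputs to the $k$ recipients. By~\eqref{eq:tests}, the Choi state of some marginal $\B_j$ passes the test $\phi(\bar h_j)$ with probability at most $k_\e/k+o(1)$, uniformly in $\B$. The Choi state of $\E^{\otimes n}$ passes it with probability $1-o(1)$, by the law of large numbers. Thus $\err_k(\E^{\otimes n})\ge1-k_\e/k-o(1)$.

\emph{Part 3.} By~\eqref{eq:product} and Lemma~\ref{lem:anti}, $\|h_v\|\le\sqrt\delta$ for every unit vector $v$. For every input state $\rho$,
\[
 \langle v|\E(\rho)|v\rangle=\frac{1+t\Tr(\rho^\top h_v)}d\in\Big[\frac{1-\sqrt\delta}d,\frac{1+\sqrt\delta}d\Big].
\]
The ratio of the endpoints is at most $e^\xi$, so $\E$ is $\xi$-QLDP. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:threshold}}

Condition~\eqref{eq:threshold} is equivalent to $k\le k_\e$. The statement on mechanisms thus follows from Theorems~\ref{thm:broadcast} and~\ref{thm:optimal}.

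Under~\eqref{eq:threshold}, a state with eigenvalue ratio at most $e^\e$ has the form $c(I+h/\sqrt k)$ with $c>0$ and $\|h\|\le1$. Apply~\eqref{eq:square} with $\sigma=I/d_B$, where $d_B=\dim B$. Then $cG_0/d_B^{k-1}$ is an extension of the state. If~\eqref{eq:threshold} fails, the Choi state $(I+th)/d^2$ from the preceding proof has eigenvalue ratio at most $e^\e$ and is not $k$-extendible. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:region}}

\emph{Reduction to scalars.} Assume $\sum_jt_j^2\le1$ and put each $\E_j$ in the form~\eqref{eq:normal}. If $|m_j|=1$, then $h_j=m_jI$ because $\sigma_j$ has full rank, and we may replace $h_j$ and $m_j$ by zero. So assume $|m_j|<1$. With $x_j=h_j-m_jI$ and $\tau_j=t_j/(1+t_jm_j)$, we have $X_j=I+\tau_jx_j$.

For real $\alpha,\beta_1,\dots,\beta_k$, put $\Lambda=\alpha^2+\sum_j\beta_j^2(1-m_j^2)$ and
\[
 G=\Big(\alpha I+\sum_j\beta_jx_j\Big)^2+\sum_j\beta_j^2(I-h_j^2)+(1-\Lambda)I .
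\]
Since $x_j^2+I-h_j^2=(1-m_j^2)I-2m_jx_j$, we obtain $\Av_{-j}G=I+2\beta_j(\alpha-m_j\beta_j)x_j$. Thus~\eqref{eq:goal} holds provided that
\begin{equation}\label{eq:scalar}
 2\beta_j(\alpha-m_j\beta_j)=\tau_j\quad\text{for all }j,\qquad \Lambda\le1 .
\end{equation}

\emph{Choosing the coefficients.} The function $\kappa\mapsto(\kappa+m_j)\sqrt{\tau_j/(2\kappa)}$ is continuous, strictly increasing and unbounded on $[1,\infty)$. For $\alpha\ge\alpha_0:=\max_j(1+m_j)\sqrt{\tau_j/2}$, let $\kappa_j\ge1$ be the point where it equals $\alpha$. Set $\beta_j=\sqrt{\tau_j/(2\kappa_j)}$. Then $\alpha=\beta_j(\kappa_j+m_j)$, and the equalities in~\eqref{eq:scalar} hold.

Let $w_j=(1-m_j^2)/(\kappa_j^2-m_j^2)>0$. These numbers depend continuously on $\alpha$. One of them equals $1$ at $\alpha_0$, and all tend to $0$ as $\alpha\to\infty$. We can therefore fix $\alpha$ with $\sum_jw_j=1$, and then every $w_j<1$ since $k\ge2$. For this choice, $\Lambda=\sum_jy_j$, where
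\[
 y_j:=w_j\alpha^2+\beta_j^2(1-m_j^2)=\frac{\tau_j(1-m_j^2)}{\kappa_j-m_j}.
\]

\emph{Bounding $\Lambda$.} Drop the index $j$, and put $p=1+tm$ and $q=m+t$. Then $p^2-q^2=(1-m^2)(1-t^2)>0$, and
\[
 \frac1y-1=\frac{\kappa p-q}{t(1-m^2)}>0,\qquad \frac1w-1=\frac{\kappa^2-1}{1-m^2}.
\]
The identity $(\kappa p-q)^2-(\kappa^2-1)(p^2-q^2)=(p-\kappa q)^2$ gives $(1/y-1)^2\ge(1/w-1)(1/t^2-1)$. In terms of the odds $u(z)=z/(1-z)$, this reads
\begin{equation}\label{eq:odds}
 u(y_j)\le\sqrt{u(w_j)\,u(t_j^2)} .
\end{equation}
For $z\in(0,1)^k$, expanding the product shows that
\[
 \Big(1-\sum_jz_j\Big)\prod_j\big(1+u(z_j)\big)=1-\Psi(z),\qquad
 \Psi(z):=\sum_{T\subseteq[k],\ |T|\ge2}(|T|-1)\prod_{j\in T}u(z_j).
\]
Hence $\sum_jz_j\le1$ if and only if $\Psi(z)\le1$. By~\eqref{eq:odds} and the Cauchy--Schwarz inequality, $\Psi(y)^2\le\Psi(w)\,\Psi(t_1^2,\dots,t_k^2)\le1$. Therefore $\Lambda\le1$, and a broadcast exists.

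\emph{Necessity.} We recall the anticommuting example of~\cite{bluhm}. Let $\Gamma_1,\dots,\Gamma_k$ be pairwise anticommuting Hermitian unitaries on $S$. Let $\E_j$ release the outcome of the measurement $\{(I\pm t_j\Gamma_j)/2\}$. It satisfies~\eqref{eq:sandwich} for $\e_j$ with $\omega=(1+t_j)I/2$.

Measuring all outputs of a broadcast gives a measurement $\{M_s\}_{s\in\{\pm1\}^k}$ on $S$ with $\sum_ss_jM_s=t_j\Gamma_j$. Put $t_*=(\sum_jt_j^2)^{1/2}$. The operators $W_s=\sum_js_jt_j\Gamma_j/t_*$ are traceless Hermitian unitaries, and
\begin{equation}\label{eq:witness}
 t_*=\sum_s\tr(M_sW_s).
\end{equation}
The right side is at most $\sum_s\tr M_s=1$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:collusion}}

Call a tuple $y=(y_1,\dots,y_k)$ \emph{centered} if each $y_j$ is a Hermitian operator on $RB_j$ with $\Av_jy_j=0$. Define
\[
 \nu(y)=\max\Big\{\max_j\|y_j\|,\ \Big\|\sum_j\Av y_j^2\Big\|^{1/2}\Big\}.
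\]
We first show that for every centered $y$, some Hermitian $Y$ satisfies $\Av_{-j}Y=y_j$ for all $j$ and $\|Y\|\le\frac{10}3\nu(y)$. By homogeneity, assume $\nu(y)=1$.

\emph{Moments.} Put $V=\sum_jy_j$ and $v_j=\Av y_j^2$, so that $\sum_jv_j\le I$. By~\eqref{eq:module},
\[
 \Av_{-j}V=y_j,\qquad \Av V^2\le I,\qquad \Av_{-j}V^2=y_j^2+\sum_{i\ne j}v_i\le2I .
\]
In $\Av V^4$, every word in which some index occurs exactly once vanishes. This leaves
\[
 \Av V^4=\sum_i\Av y_i^4+\sum_{i\ne j}v_iv_j+\sum_{i\ne j}\Av(y_iy_j^2y_i)+\sum_{i\ne j}\Av(y_iy_jy_iy_j).
\]
The first sum is at most $\sum_iv_i\le I$. The second is at most $(\sum_iv_i)^2\le I$. The third equals $\sum_i\Av\big(y_i(\sum_{j\ne i}v_j)y_i\big)\le I$. The fourth is at most the third, by the inequality $A^2+(A^\dagger)^2\le AA^\dagger+A^\dagger A$ for $A=y_iy_j$. Hence $\Av V^4\le4I$.

\emph{Truncation.} Obtain $V_0$ by clipping the eigenvalues of $V$ to $[-\frac32,\frac32]$, and let $D=V-V_0$. Since $|x|-\frac32\le x^2/6$, we have $-V^2/6\le D\le V^2/6$ and $D^2\le V^4/36$.

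Put $Y_0=V_0+\Av D$, so that $\|Y_0\|\le\frac32+\frac16=\frac53$. The residuals
\[
 y_j':=y_j-\Av_{-j}Y_0=\Av_{-j}D-\Av D
\]
form a centered tuple, and $\|y_j'\|\le\frac26+\frac16=\frac12$. By~\eqref{eq:module}, $\Av(Dy_j')=\Av(y_j'D)=\Av y_j'^2$. Therefore
\[
 0\le\Av\Big[\Big(D-\sum_jy_j'\Big)^2\Big]=\Av D^2-\sum_j\Av y_j'^2 ,
\]
which gives $\sum_j\Av y_j'^2\le I/9$. Thus $\nu(y')\le\frac12$. Repeating the step on the residuals and summing the geometric series produces $Y$ with $\|Y\|\le\frac{10}3$.

\emph{The broadcast.} Apply this to $y_j=X_j-I$. This tuple is centered and has $\nu(y)\le r$ by Appendix~\ref{app:normal}. Let $\eta=10r/3<1$. Then $G=I+Y$ satisfies~\eqref{eq:goal}, and the resulting broadcast obeys
\[
 (1-\eta)\,I\otimes\Sigma\le J_\B\le(1+\eta)\,I\otimes\Sigma .
\]
Taking $\omega=(1+\eta)\Sigma$ in~\eqref{eq:sandwich} gives $\tanh(\e^*_{\rm EA}(\B)/2)\le\eta$.

\emph{The converse.} Take the tuple leading to~\eqref{eq:witness}, and suppose that its broadcast is $\e$-EA-QDP. On the input states $(I\pm W_s)/\dim S$, the outcome $s$ has probabilities $\tr M_s\pm\tr(M_sW_s)$. The first is at most $e^\e$ times the second, so $\tr(M_sW_s)\le\tanh(\e/2)\tr M_s$. Summing over $s$ and using~\eqref{eq:witness} gives $t_*\le\tanh(\e/2)$. If the broadcast has no finite parameter, the claim reads $t_*\le1$, which was shown above. \hfill$\square$

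\subsection{Proof of Corollary~\ref{cor:coding}}

Let $k=k_\e$. Encode once, broadcast the uses of $\E$ by Theorem~\ref{thm:broadcast}, copy the classical message, and let each recipient decode. This shows that $\mathcal L$ is $k$-broadcastable.

Let $\Phi_j$ project onto the maximally entangled state of the reference and recipient $j$. For $i\ne j$ we have $\|\Phi_i\Phi_j\|=1/M$. The norm of $\sum_j\Phi_j$ equals that of the block matrix $(\Phi_i\Phi_j)_{i,j}$, and is therefore at most $1+(k-1)/M$. Hence the entanglement fidelity $f$ of $\mathcal L$ is at most $(M+k-1)/(Mk)$.

The average fidelity of $\mathcal L$ over pure inputs equals $(Mf+1)/(M+1)$~\cite{horodecki}, and it is at least $F(\mathcal L)$. Substituting the bound on $f$ proves the stated inequality. For $k\ge2$ and $M\ge2$, its right side is at most $(M+3)/(2M+2)\le5/6$. \hfill$\square$

\end{document}
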